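# Martingale Calibration for Evolving Forecasts: Minimax Rates for Post-Processing and Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability forecast that is revised over $H$ dates should be a martingale that ends at the outcome. Post-processing has been proposed as a repair for forecasters that violate this requirement, but the amount of data needed to make the repair without losing accuracy has not been determined. We determine it, with no assumption on the forecaster or the data distribution. Given $n$ past forecast paths and any $H\le e^{\sqrt n}$, the minimax sum of excess Brier score and squared martingale error is, up to absolute constants,
$$
h^{-1}n^{-2/(h+2)},\qquad h=\min\{H,\lceil\log n\rceil\}.
$$
The rate therefore stops deteriorating with the horizon and settles at $1/\log n$. The same long-horizon rate is attainable simultaneously for all bounded decision problems. Our upper bounds use trees that limit the information disclosed along each path, and our lower bounds use martingales whose paths form an error-correcting code. We also show that, over long horizons, distinguishing a martingale forecaster from one that is $\varepsilon$-far from every martingale takes $\exp\{\Theta(\varepsilon^{-2})\}$ paths.

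## 1 Introduction

Many forecasts are revised repeatedly before the outcome is known. Examples include in-game win probabilities, election forecasts and clinical risk scores. Users watch the whole path and choose when to act. They can take the current forecast at face value only if it is correct on average given everything the forecaster has said so far.

This requirement says that the forecasts, followed by the outcome, form a martingale. It is a standard criterion of forecast rationality (Nordhaus, 1987; Augenblick and Rabin, 2021). Calibration at each date does not imply it. A forecast of 60% can be right overall while being too high after a rise and too low after a fall.

For a single date, post-processing restores calibration at a polynomially small cost in accuracy. Foster and Stine (2021) proposed repairing evolving forecasts in the same way. This raises a finite-sample question that, to our knowledge, has remained open:

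> How many past paths are needed to turn an arbitrary evolving forecast into an approximate martingale that is almost as accurate at every date?

Either requirement is easy alone. The base rate is a martingale, and the original forecast loses no accuracy. The direct way to meet both is to bin the entire history. Bins of width $\delta$ give $\delta^{-H}$ cells and a rate of $n^{-2/(H+2)}$, which does not tend to zero once $H\ge\log n$. Table 1 summarizes the optimal rates.

**Table 1.** Minimax value of accuracy cost plus squared martingale error.

| Horizon | Accuracy criterion | Rate |
|---|---|---|
| $H\le\log n$ | Brier score | $H^{-1}n^{-2/(H+2)}$ |
| $\log n\le H\le e^{\sqrt n}$ | Brier score | $1/\log n$ |
| $\log n\le H\le e^{\sqrt n}$ | All bounded decision problems | $1/\log n$ |

**Contributions.**

1. We introduce **budgeted histogram calibration**, a deterministic polynomial-time post-processor. It reaches excess Brier score $\alpha$ and martingale error $\varepsilon\le\sqrt\alpha$ from $O\{\varepsilon^{-2}(1+C/(\alpha H))^{H/2}\log(eH)\}$ paths.
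2. We give a second post-processor that protects **all bounded decision problems at once**, using a tree of size $e^{O(1/\alpha)}$ for any horizon.
3. We prove **matching lower bounds**, which also cover randomized post-processors. Over long horizons, an accuracy cost of $C/\log n$ buys polynomially small martingale error, while a cost of $c/\log n$ forces constant error.
4. We determine the exponential order of the sample size needed for **testing the martingale property**.

### 1.1 Related work

**Evolving forecasts.** The closest work is Foster and Stine (2021), whose martingale filter corrects volatility while lowering mean squared error. Augenblick and Rabin (2021) and Wilkinson and Ferro (2026) develop tests based on the martingale property. Our concern is the distribution-free sample complexity of both tasks. Backhoff et al. (2022) estimate a process together with its conditional laws by binning paths, at rates that degrade with the horizon. Post-processing is easier because we may choose which information to disclose.

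**Post-hoc calibration.** For $H=1$, histogram binning and its guarantees are well understood (Zadrozny and Elkan, 2001; Gupta and Ramdas, 2021), including the $n^{-2/3}$ rate (Sun et al., 2023). Błasiok et al. (2023) introduced the distance from calibration, and Gopalan et al. (2024) showed that auditing full multiclass calibration needs exponentially many samples in the number of classes. Here the outcome is scalar, and the difficulty comes from time. Protecting all decision problems is the goal of omniprediction and U-calibration (Gopalan et al., 2022; Kleinberg et al., 2023).

**Techniques.** Charging each update to the variance it explains is a standard argument (Aaronson, 2005; Hébert-Johnson et al., 2018). Our midpoint test uses the offset idea of Audibert (2007) and Liang et al. (2015), and our rounding step is a derandomized dither. The lower bound combines Assouad's random-sign method with a Euclidean variant of the tree codes of Schulman (1996). The new ingredients are a pathwise information budget, an entropy inequality for threshold splits, and a code that is itself a martingale.

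## 2 Calibration for Forecast Paths

### 2.1 Setup and Notation

Let $(f_1,\dots,f_H,Y)$ have an unknown law $P$ on $[0,1]^{H+1}$. Here $f_t$ is the forecast of $Y$ issued at date $t$. We observe a sample $\mathcal D$ of $n$ independent copies, with empirical measure $P_n$.

A *post-processor* maps a fresh path to
$$
p_t=g_t(\mathcal D,f_{1:t},U)\in[0,1],\qquad t=1,\dots,H,
$$
where $U$ is an optional independent seed. It cannot look at future forecasts. Any randomness used in training is included in $\mathcal D$.

We write $E$ and $\|\cdot\|$ for expectation and $L^2$ norm over the fresh path and seed, with $\mathcal D$ fixed. The symbol $\mathbb E$ also averages over $\mathcal D$. The Brier score is $L(g)=E(Y-g)^2$, and $L_n$ and $\|\cdot\|_n$ are the empirical versions. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are absolute. Logarithms are natural unless marked. Our bounds involve
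$$
\mathcal N_H(x):=(1+x/H)^{H/2},
$$
which increases in $H$ to the limit $e^{x/2}$.

### 2.2 Martingale Calibration: A Requirement on the Whole Path

We call $p$ *martingale calibrated* if $E[Y\mid p_{1:t}]=p_t$ for every $t$. Its **martingale error** is
$$
\mathrm{Mart}(p):=\Big\|\max_{t}\big|E[Y\mid p_{1:t}]-p_t\big|\Big\|.
$$

**Betting interpretation.** Let $\tau\le H$ be a stopping time of the path, and let $b\in[-1,1]$ be a stake determined by $p_{1:\tau}$. Summing over the events $\{\tau=t\}$ gives $|E[b(Y-p_\tau)]|\le\mathrm{Mart}(p)$.

**Cost in accuracy.** We use two criteria:
$$
\begin{aligned}
\mathrm{Exc}(p)&:=\max_t\{L(p_t)-L(f_t)\}_+,\\
\mathrm{Dec}(p)&:=\max_t\sup_{\theta\in[0,1]}E\big[(Y-\theta)(\mathbf 1\{f_t>\theta\}-\mathbf 1\{p_t>\theta\})\big].
\end{aligned}
$$
The second is the largest loss to a user who pays $\theta$ to receive $Y$ whenever the forecast exceeds $\theta$. Bounded proper losses are mixtures of these threshold losses, so $\mathrm{Dec}$ controls every bounded decision problem with a binary outcome (Schervish, 1989; Kleinberg et al., 2023). In particular, integrating over $\theta$ gives
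$$
\mathrm{Exc}(p)\le2\,\mathrm{Dec}(p).\tag{1}
$$

### 2.3 A Bound for Tree Forecasts

A *tree* is a sequence of successively finer finite partitions $\mathcal P_0,\dots,\mathcal P_H$ of $[0,1]^H$. The partition $\mathcal P_0$ is trivial, and membership in a cell of $\mathcal P_t$ depends only on $f_{1:t}$. The cells are called *nodes*.

For a node $v$, write $\mu_v=P(v)$, $\hat\mu_v=P_n(v)$ and $\bar m_v=E[Y\mid v]$, with $\bar m_v=0$ if $\mu_v=0$. Let $\hat E_v$ denote the sample average over $v$, and set $m_v=\hat E_vY$. A node with no sample points inherits the value $m$ of its parent. On $v\in\mathcal P_t$, define
$$
p_t=m_v,\qquad M_t=\bar m_v .
$$

**Lemma 1 (Tree forecasts).** *The process $M$ is martingale calibrated, and*
$$
\tfrac14\mathrm{Mart}^2(p)\le E\max_t(p_t-M_t)^2\le\sum_v\mu_v(m_v-\bar m_v)^2 .
$$

*Proof.* Both $p_{1:t}$ and $M_{1:t}$ are determined by the cell of $\mathcal P_t$. The tower property gives $E[Y\mid M_{1:t}]=M_t$. It also gives $|E[Y\mid p_{1:t}]-p_t|\le E[Z\mid p_{1:t}]$, where $Z=\max_s|p_s-M_s|$. Doob's $L^2$ inequality yields the first bound. For the second, bound $Z^2$ by the sum over the nodes that the path visits. ∎

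The task is therefore to build a small tree that is accurate at every date.

## 3 Post-hoc Martingale Calibration

### 3.1 Budgeted Histogram Calibration

Algorithm 1 consults the original forecast only when it would improve the current prediction. Each path carries a budget. A revision by $z$ bins costs $1+z^2$, and the bins widen as the budget falls.

**Algorithm 1: Budgeted Histogram Calibration**

**Input:** sample $\mathcal D$ and an integer $R\ge1$.

1. Give the root the budget $R$. A node with budget $r_v$ has width $\delta_v=\sqrt{128/r_v}$.
2. For $t=1,\dots,H$, form $\mathcal P_t$ by splitting each node $v\in\mathcal P_{t-1}$ that contains sample points and satisfies
$$
\hat E_v\Big[(Y-m_v)^2-\Big(Y-\frac{m_v+f_t}{2}\Big)^2\Big]>\delta_v^2.\tag{2}
$$
3. To split $v$, consider the $R$ anchors $u\in(\delta_v/R)\mathbb Z\cap[m_v-\delta_v/2,\,m_v+\delta_v/2)$. For each, put
$$
z=\big\lfloor (f_t-u)/\delta_v+1/2\big\rfloor,\qquad \tilde f=u+\delta_vz .
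$$
Choose the anchor that minimizes $\hat E_v(Y-\tilde f)^2$. The children of $v$ are the level sets of $z$, with budgets $r_v-(1+z^2)$.

**Output:** the tree forecast $p$.

Budgets stay positive by Lemma 2. Nodes without sample points need not be stored, so the running time is polynomial in $n$, $H$ and $R$.

**Theorem 1 (Budgeted histogram calibration).** *Let $\eta\in(0,1)$ and $\Gamma:=\mathcal N_H(300R)\log(eH/\eta)/n$. For every $P$, with probability at least $1-\eta$,*
$$
\mathrm{Exc}(p)\le\frac{512}{R}+C\Gamma,\qquad
\mathrm{Mart}^2(p)\le4E\max_t(p_t-M_t)^2\le C\Gamma .
$$

**Proof idea.** Each node is described by an integer vector with $\sum_i(1+z_i^2)\le R$, so a count of lattice points bounds the size of the tree. The danger is that paths exhaust their budgets and become too coarse. The test (2) ensures that the budget spent on a split, scaled by $\delta_v^2$, is at most a constant times the variance explained. This holds even when $f$ is far from a martingale. As a result, the average squared width never exceeds twice its initial value.

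**Discussion.** Since $\mathcal N_H(300R)\le e^{150R}$, long horizons enter only through $\log H$. Taking $R=\lceil(\log n)/600\rceil$ and integrating the tail bound gives, for $n\ge2$ and $H\le e^{\sqrt n}$,
$$
\mathbb E\,\mathrm{Exc}(p)\lesssim1/\log n,\qquad \mathbb E\,\mathrm{Mart}^2(p)\lesssim n^{-1/4}.\tag{3}
$$

### 3.2 Calibration for All Decision Problems

A threshold user can gain $\alpha$ from a split that explains variance of order only $\alpha^2$. A variance argument therefore gives a tree of size $\exp\{O(\alpha^{-2})\}$. Algorithm 2 achieves size $\exp\{O(1/\alpha)\}$.

At date $t$, call a node $v$ *low* for $\theta$ if $m_v\le\theta$, and *high* otherwise. Its gain is
$$
g_v(\theta)=
\begin{cases}
\big\{P_n[(Y-\theta)\mathbf 1_v\mathbf 1\{f_t>\theta\}]\big\}_+&\text{if $v$ is low},\\
\big\{P_n[(\theta-Y)\mathbf 1_v\mathbf 1\{f_t\le\theta\}]\big\}_+&\text{if $v$ is high}.
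\end{cases}
$$

**Algorithm 2: Staged Threshold Calibration**

**Input:** sample $\mathcal D$ and $\alpha\in(0,1/2]$.

1. Set $J=\lceil\log_2(1/\alpha)\rceil$, $\alpha_j=\alpha2^{-j/2}$ and $K_j=14\cdot2^{-j/2}/\alpha$. The root is an *entry node* of stage $0$.
2. For $t=1,\dots,H$, repeat the following *round* while possible, and let $\mathcal P_t$ be the resulting partition.
   - Find $\theta\in[0,1]$, a stage $j<J$ and a side (low or high) such that the current stage-$j$ nodes on that side have total gain above $\alpha_j$.
   - Split those with positive gain according to $\mathbf 1\{f_t>\theta\}$.
   - A child becomes an entry node of stage $j+1$ if its empirical mass is at most $e^{-K_j}$ times that of its stage-$j$ entry ancestor. Otherwise it stays in stage $j$.

**Output:** the tree forecast $p$.

**Theorem 2 (All decision problems).** *Let $\Gamma':=e^{C/\alpha}\sqrt{\log(eHn)/n}$. For every $P$,*
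$$
\mathbb E\,\mathrm{Dec}(p)\le8\alpha+\Gamma',\qquad \mathbb E\,\mathrm{Mart}^2(p)\le\Gamma' .
$$

**Proof idea.** We replace variance by the mean absolute difference between two independent forecasts. A round with gain above $a$ adds at most $O(1/a)$ units of entropy per unit increase in this bounded potential. The stages convert the entropy bound into a bound on the number of nodes.

## 4 Limits of Post-hoc Calibration

### 4.1 Lower Bounds and Minimax Rates

**Theorem 3 (Lower bounds).** *There are absolute constants $c,\alpha_0>0$ such that the following hold for every post-processor.*

*(a) Let $0<\varepsilon^2\le\alpha\le\alpha_0$. If $\mathbb E\,\mathrm{Exc}(p)\le\alpha$ and $\mathbb E\,\mathrm{Mart}^2(p)\le\varepsilon^2$ for every $P$, then*
$$
n\ge c\,\varepsilon^{-2}\mathcal N_H(c/\alpha).
$$

*(b) Let $n\ge8$ and $H\ge\log n$. If $\mathbb E\,\mathrm{Exc}(p)\le c/\log n$ for every $P$, then $\mathbb E\,\mathrm{Mart}(p)\ge1/16$ for some $P$.*

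Theorem 1 with $R=\lceil1024/\alpha\rceil$ meets the requirements in (a) with $C\varepsilon^{-2}\mathcal N_H(C/\alpha)\log(eH)$ paths. Part (b) and (3) show that the attainable martingale error falls from a constant to a negative power of $n$ when the permitted accuracy cost changes by a constant factor.

**Proof idea.** We attach a hidden bias to each path of a martingale. With too few samples, a post-processor cannot learn these biases. It might instead blur its output so that they average out. We prevent this by making the paths form a code, so that any accurate forecast usually reveals which path occurred.

**Theorem 4 (Minimax rates).** *Let $n\ge8$, $H\le e^{\sqrt n}$ and $h=\min\{H,\lceil\log n\rceil\}$. With the infimum taken over all post-processors,*
$$
\inf\sup_P\mathbb E\big[\mathrm{Exc}(p)+\mathrm{Mart}^2(p)\big]\asymp h^{-1}n^{-2/(h+2)}.
$$
*If also $H\ge\log n$, then*
$$
\inf\sup_P\mathbb E\big[\mathrm{Dec}(p)+\mathrm{Mart}^2(p)\big]\asymp1/\log n .
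$$

### 4.2 Testing Martingale Calibration

Define
$$
\mathrm{Dist}(P):=\inf_M\max_t\|f_t-M_t\|,
$$
where $M$ ranges over martingale calibrated processes on any extension of the probability space. An *$\varepsilon$-test* accepts when $f$ is martingale calibrated and rejects when $\mathrm{Dist}(P)\ge\varepsilon$, each with probability at least $2/3$.

**Theorem 5 (Testing).** *For $\varepsilon^2\le\alpha_0$, the smallest sample size $n_{\rm test}$ of an $\varepsilon$-test satisfies*
$$
c\,\mathcal N_H(c/\varepsilon^2)^{1/2}\le n_{\rm test}\le C\varepsilon^{-2}\mathcal N_H(C/\varepsilon^2)\log(eH).
$$
*In particular, $n_{\rm test}=\exp\{\Theta(\varepsilon^{-2})\}$ as $\varepsilon\to0$, uniformly over $\varepsilon^{-2}\le H\le\exp\exp(\varepsilon^{-2})$.*

Thus, over long horizons, every valid test with polynomial sample size misses some forecasters that are far from all martingales.

## 5 Conclusion

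Any evolving forecast can be made approximately martingale calibrated, even when the number of dates far exceeds the number of observed paths. Over long horizons the worst-case price in accuracy is of order $1/\log n$, both for the Brier score and for all bounded decision problems together. We have not optimized constants. The exact testing exponent for fixed $H$, the rate for $\mathrm{Dec}$ at short horizons, and the full trade-off when $\varepsilon^2>\alpha$ remain open.

## A Proof of Theorem 1

### A.1 Technical lemmas

Write $V_v=\hat E_v(Y-m_v)^2\le1/4$. When $v$ is split, let $v'$ denote the child containing a given point. The explained variance is $G=V_v-\hat E_vV_{v'}$. We drop the subscript $v$ from $m,r,\delta$ and the subscript $t$ from $f$.

**Lemma 2 (Cost of a split).** *At every split, each child has budget at least $r/2$, and*
$$
\hat E_v(Y-\tilde f)^2\le\hat E_v(Y-f)^2+\delta^2/2,\tag{4}
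$$
$$
\delta^2\hat E_v(1+z^2)\le128\,G.\tag{5}
$$

*Proof.* The left side of (2) is at most $1/4$, so $\delta<1/2$. Since $|\tilde f-f|\le\delta/2$ and $|u-m|\le\delta/2$, we have $\delta|z|\le1+\delta$. Hence $(1+z^2)/r=\delta^2(1+z^2)/128<1/2$, which proves the first claim.

Fix a value of $f$. As $u$ ranges over the anchors, $\tilde f-f$ ranges over $R$ points of $(-\delta/2,\delta/2]$ with spacing $\delta/R$. Their mean has absolute value at most $\delta/(2R)$. The average over anchors of $(Y-\tilde f)^2-(Y-f)^2$ is therefore at most $\delta^2/4+\delta/R$. Since $\delta\ge\sqrt{128/R}\ge4/R$, the best anchor satisfies (4).

Put
$$
A=\hat E_v[(Y-m)(f-m)],\qquad D=\hat E_v(f-m)^2,
$$
and define $\tilde A,\tilde D$ in the same way from $\tilde f$. Then (2) reads $A>D/4+\delta^2$, and (4) reads $2\tilde A-\tilde D\ge2A-D-\delta^2/2$. The inequality $(x+y)^2\le\frac32x^2+3y^2$ gives $D\le\frac32\tilde D+\frac34\delta^2$. Combining the three,
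$$
2\tilde A\ge\tilde D-D/2+\tfrac32\delta^2\ge\tilde D/4+\delta^2 .
$$
The predictor $m+(\tilde f-m)/8$ is constant on each child, so the child means fit at least as well. Thus
$$
G\ge\tilde A/4-\tilde D/64\ge\tilde D/64+\delta^2/8 .
$$
Finally, $\delta z=(\tilde f-m)+(m-u)$ gives $\delta^2\hat E_v(1+z^2)\le2\tilde D+\frac32\delta^2\le128G$. ∎

**Lemma 3 (Empirical accuracy).** *For every $t$,*
$$
L_n(p_t)-L_n(f_t)+\tfrac12\|p_t-f_t\|_n^2\le512/R .
$$

*Proof.* Let $\Phi_v=\delta_v^2(1+4V_v)\in[\delta_v^2,2\delta_v^2]$. At a split, $r_{v'}\ge r/2$ implies
$$
\delta_{v'}^2-\delta^2=\frac{128(1+z^2)}{r\,r_{v'}}\le\frac{\delta^4(1+z^2)}{64}.
$$
By (5), $\hat E_v(\delta_{v'}^2-\delta^2)\le2\delta^2G$. Therefore
$$
\hat E_v\Phi_{v'}\le\delta^2\{1+4(V_v-G)\}+2\hat E_v(\delta_{v'}^2-\delta^2)\le\Phi_v .
$$
It follows that $\sum_{v\in\mathcal P_s}\hat\mu_v\delta_v^2\le\Phi_{\rm root}\le256/R$ for every $s$.

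It now suffices to show, for each $v\in\mathcal P_{t-1}$ with sample points, that
$$
\hat E_v\big[(Y-p_t)^2-(Y-f)^2+\tfrac12(p_t-f)^2\big]\le2\delta^2 .
$$
If $v$ is not split, the left side is $2A-D/2$, which is at most $2\delta^2$ because (2) fails. If $v$ is split, then
$$
\hat E_v(Y-p_t)^2=\hat E_v(Y-\tilde f)^2-\hat E_v(p_t-\tilde f)^2,\qquad
\tfrac12(p_t-f)^2\le(p_t-\tilde f)^2+\delta^2/4,
$$
and (4) completes the proof. ∎

**Lemma 4 (Counting).** *Let $k=\min\{H,R\}$, $b=3\sqrt{R/k}$ and $N=2(eb)^k$. Let $\mathcal T$ be the set of trees that Algorithm 1 can produce. Each has depth at most $k$ and at most $N$ nodes. Moreover,*
$$
\log|\mathcal T|\lesssim N\log(eH),\qquad kN\le\mathcal N_H(300R).
$$

*Proof.* A node at depth $l$ has an address $(z_1,\dots,z_l)$ with $l\le H$ and $\sum_i(1+z_i^2)\le R$. Hence $l\le k$. The number of addresses of length $l$ is at most
$$
e^k\Big(\sum_{z\in\mathbb Z}e^{-kz^2/R}\Big)^l\le e^k\big(1+\sqrt{\pi R/k}\big)^l\le e^kb^l .
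$$
Since $b\ge3$, there are at most $N$ addresses in all, and at most $N/b$ of length below $k$.

An address determines the width of its node. A tree is therefore specified by stating, for each address of length below $k$, whether it is split and with which date and anchor. Anchors are multiples of $\delta/R$ in $[-1/4,5/4]$, so there are at most $2R^2$ choices. Using $R\le Hb^2$,
$$
\log|\mathcal T|\le(N/b)\log(3H^3b^4)\lesssim N\log(eH).
$$
Finally, $2k\le2^k$ gives $kN\le(36e^2R/k)^{k/2}\le\mathcal N_k(300R)\le\mathcal N_H(300R)$. ∎

**Lemma 5 (Concentration).** *Let $x>0$.*

*(a) For a fixed family of at most $N$ disjoint nodes, with probability at least $1-2e^{-x}$,*
$$
\sum_v\hat\mu_v(m_v-\bar m_v)^2\le\frac{N+x}{n},\qquad
\sum_v\mu_v(m_v-\bar m_v)^2\le\frac{4(N+x)}{n}.
$$
*This holds whatever values in $[0,1]$ are assigned to nodes without sample points.*

*(b) For a fixed date $t$ and a fixed $[0,1]$-valued predictor $g$, with probability at least $1-e^{-x}$,*
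$$
L(g)-L(f_t)\le L_n(g)-L_n(f_t)+\tfrac14\|g-f_t\|_n^2+16x/n .
$$

*Proof.* (a) Condition on which node contains each sample point. The variables $\sqrt{n\hat\mu_v}(m_v-\bar m_v)$ are then independent and sub-Gaussian with variance proxy $1/4$. The exponential of each square has mean at most $\sqrt2$, so Markov's inequality gives the first bound.

For any fixed set $B$,
$$
\mathbb E\exp\{nP(B)/2-nP_n(B)\}\le\exp\{nP(B)(e^{-1}-1/2)\}\le1 .
$$
A union bound over the at most $2^N$ unions of nodes gives $\sum_v(\mu_v-2\hat\mu_v)_+\le2(N+x)/n$ with probability at least $1-e^{-x}$. The second bound follows because $|m_v-\bar m_v|\le1$.

(b) Let $X=(Y-g)^2-(Y-f_t)^2$, so that $|X|\le\min\{1,2|g-f_t|\}$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$,
$$
E\exp\{(EX-X)/16-X^2/256\}\le1 .
$$
Multiply over the sample and apply Markov's inequality to get $EX\le P_nX+P_nX^2/16+16x/n$. ∎

### A.2 Proof of Theorem 1

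For every tree in $\mathcal T$, apply Lemma 5(a) to the nodes at each depth. Also apply Lemma 5(b) to $g=M_t$ at each date, noting that $M_t$ is nonrandom for a fixed tree. Take $x=\log(5H|\mathcal T|/\eta)$. All these events hold together with probability at least $1-\eta$, and Lemma 4 gives $(k+1)(N+x)/n\lesssim\Gamma$.

Summing over depths in the fitted tree,
$$
\sum_v(\mu_v+\hat\mu_v)(m_v-\bar m_v)^2\lesssim\Gamma .
$$
Lemma 1 gives the second claim of the theorem. The same display gives $\|p_t-M_t\|^2+\|p_t-M_t\|_n^2\lesssim\Gamma$ for every $t$.

For the first claim, use
$$
L(p_t)=L(M_t)+\|p_t-M_t\|^2,\qquad L_n(M_t)=L_n(p_t)+\|p_t-M_t\|_n^2,
$$
together with $\|M_t-f_t\|_n^2\le2\|p_t-f_t\|_n^2+2\|p_t-M_t\|_n^2$. Lemma 5(b) then yields
$$
L(p_t)-L(f_t)\le L_n(p_t)-L_n(f_t)+\tfrac12\|p_t-f_t\|_n^2+C\Gamma .
$$
Lemma 3 completes the proof. ∎

## B Proof of Theorem 2

### B.1 Supporting lemmas

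Consider one round, with threshold $\theta$ and total gain above $a=\alpha_j$. For each node $v$ split in this round, let
$$
\Delta_v(x)=\hat E_v(m_{v'}-x)_+-(m_v-x)_+\ge0,\qquad \Delta=\sum_v\hat\mu_v\Delta_v .
$$
The function $\Delta$ is 1-Lipschitz and vanishes outside $(0,1)$. Splits preserve means, so using $(x-\cdot)_+$ in place of $(\cdot-x)_+$ gives the same function. Let $\mathrm{ent}_v$ be the entropy of the split of $v$ under $\hat E_v$.

**Lemma 6 (Entropy of a round).** *We have $\Delta(\theta)>a$ and*
$$
\sum_v\hat\mu_v\,\mathrm{ent}_v\le7\Lambda,\qquad\text{where }\Lambda:=\frac1a\sum_v\hat\mu_v\Delta(m_v).
$$

*Proof.* By reflection, assume that the round splits low nodes. Each such $v$ has a child with mean $m_v^+>\theta\ge m_v$ and relative mass $\pi_v\in(0,1)$. On $[m_v,m_v^+]$ we have $\Delta_v(x)=\pi_v(m_v^+-x)$. Hence $\Delta(\theta)=\sum_vg_v(\theta)>a$.

Let $x_0$ be the largest $x\le\theta$ with $\Delta(x)\le a/2$. Call $v$ *near* if $m_v>x_0$, and *far* otherwise.

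Near nodes have $\Delta(m_v)>a/2$, so their total mass is at most $2\Lambda$. They contribute at most $2\Lambda\log2$ to the entropy. On $(x_0,\theta)$, only near nodes can have $\Delta_v$ increasing, and its slope is at most one. Thus $a/2\le2\Lambda(\theta-x_0)$, or
$$
\theta-x_0\ge a/(4\Lambda).\tag{6}
$$

Number the far nodes by increasing mean, and put $y_i=(4\Lambda)^{-1}\sum_{l\le i}\hat\mu_l\pi_l$, with $y_0=0$. For $x\in[m_i,x_0]$, (6) gives
$$
\Delta(x)\ge\sum_{l\le i}\hat\mu_l\pi_l(\theta-x_0)\ge ay_i .
$$
Taking $x=m_i$ and $x=x_0$ shows that $y_i\le\Delta(m_i)/a$ and $y_i\le1/2$.

The binary entropy of $\pi$ is at most $\pi\log(e/\pi)\le\pi\log(1/y)+y$ for every $y>0$. The far nodes therefore contribute at most
$$
4\Lambda\sum_i(y_i-y_{i-1})\log\frac1{y_i}+\sum_i\hat\mu_iy_i
\le4\Lambda\int_0^1\log\frac1y\,dy+\Lambda=5\Lambda .
$$
Adding the two contributions proves the lemma. ∎

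**Lemma 7 (Size and empirical accuracy).** *Algorithm 2 terminates with at most $e^{C/\alpha}$ nodes. Evaluated under $P_n$, its output has $\mathrm{Dec}(p)\le8\alpha$.*

*Proof.* **Number of rounds.** A round increases $\sum_v\hat\mu_vm_v^2$, summed over the current partition, by $2\int\Delta\ge2a^2\ge2\alpha^3$. The total increase is at most $1/4$. Hence there are at most $\alpha^{-3}/8$ rounds.

**Mass of each stage.** Let $s_j$ be the empirical mass of the points that ever enter stage $j$. At any moment of the run, assign each such point a value:

- before it enters stage $j$, the mean of its stage-$j$ entry node;
- while it is in stage $j$, the mean of its current node;
- afterwards, the mean of its stage-$(j+1)$ entry node.

Let $F$ be the empirical measure of these values, which has mass $s_j$. Define
$$
I(F)=\iint(y-x)_+F(dx)F(dy)\in[0,s_j^2].
$$
Only rounds of stage $j$ change $F$. If such a round changes it to $F'$, then
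$$
I(F')-I(F)=\int\Delta\,dF+\int\Delta\,dF'\ge\alpha_j\Lambda .
$$
By Lemma 6, the sum of $\hat\mu_v\mathrm{ent}_v$ over all stage-$j$ splits is at most $7s_j^2/\alpha_j$.

By the chain rule, this sum is the $P_n$-integral, over the points that enter stage $j$, of $\log(\hat\mu_{\rm entry}/\hat\mu_{\rm last})$. Here "last" is the stage-$(j+1)$ entry node if there is one, and the final leaf otherwise. The integral is at least $K_js_{j+1}$. Thus $s_{j+1}\le2^{j-1}s_j^2$, and induction from $s_0=1$ gives $s_j\le2^{-j}$.

**Accuracy.** At the end of date $t$, a node contributes at most $g_v(\theta)$ to the empirical loss at threshold $\theta$. No further round is possible, so the total loss is at most $2\sum_{j<J}\alpha_j+s_J\le8\alpha$.

**Size.** Below a given stage-$j$ entry node, a stage-$j$ round splits at most $e^{K_j}$ nodes, since they are disjoint and each has relative mass above $e^{-K_j}$. Stage-$j$ splits therefore create at most $\alpha^{-3}e^{K_j}$ nodes below that entry node. The tree has at most $(J+1)\alpha^{-3J}\exp(\sum_jK_j)\le e^{C/\alpha}$ nodes. ∎

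### B.2 Proof of Theorem 2

Let $N\ge3$ be the size bound from Lemma 7. Let $\mathcal A$ consist of all unions of nodes in binary trees with at most $N$ nodes and splits of the form $\{f_t>\theta\}$. On $n$ points, $\mathcal A$ has at most $\{8H(n+1)\}^N$ traces. Put
$$
\zeta=\sup_{B\in\mathcal A}\max\big\{|(P_n-P)\mathbf 1_B|,\ |(P_n-P)(Y\mathbf 1_B)|\big\}.
$$
Symmetrization and the finite-class maximal inequality give $\mathbb E\zeta\lesssim\sqrt{N\log(eHn)/n}$.

The sets $\{f_t>\theta\}$ and $\{p_t>\theta\}$ belong to $\mathcal A$, so Lemma 7 gives $\mathrm{Dec}(p)\le8\alpha+4\zeta$. For each node,
$$
\mu_v|m_v-\bar m_v|=\big|(P-P_n)[(Y-m_v)\mathbf 1_v]\big|\le2\zeta .
$$
Lemma 1 then gives $\mathrm{Mart}^2(p)\le8N\zeta$. Take expectations and enlarge $C$. ∎

## C Proof of Theorem 3

### C.1 A martingale code

Fix an integer $h\in[1,H]$ and an even integer $q\ge2$. Put
$$
\sigma:=\frac1{24000\,q\sqrt h},
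$$
and let $W$ be uniform on $\{1,\dots,q\}^h$.

**Lemma 8 (Martingale code).** *There are paths $f(w)\in[1/4,3/4]^h$, a set $\mathcal W$ of at least $0.9q^h$ indices, and a norm $\|y\|_*=\sum_t\omega_t|y_t|$ with $\sum_t\omega_t\le4/\sigma$, such that:*

1. *$f_t(W)$ is a martingale in the filtration generated by $W_{1:t}$;*
2. *the balls $B_w=\{y:\|y-f(w)\|_*\le1\}$, $w\in\mathcal W$, are disjoint.*

*Proof.* Set
$$
j_t=h-t+1,\qquad \lambda_t=\sigma(h/j_t)^{1/4},\qquad \omega_t=1/(j_t\lambda_t),\qquad K=400 .
$$
Then $\sum_t\omega_t=\sigma^{-1}h^{-1/4}\sum_{j\le h}j^{-3/4}\le4/\sigma$.

**Construction.** Each internal vertex of the complete $q$-ary tree of depth $h$ independently draws $a$ uniformly from $[1,2]$. A vertex at depth $t-1$ assigns to its children the increments
$$
\pm K\lambda_t(a+i),\qquad i=0,\dots,q/2-1 .
$$
Let $x_t(w)$ be $1/2$ plus the first $t$ increments along $w$. For every realization, $x(W)$ is a martingale. Its increments are at most $Kq\lambda_t\le1/60$ in absolute value, and its total variance is at most $2h(Kq\sigma)^2=1/1800$. By Kolmogorov's inequality, fewer than 4% of the paths leave $[3/8,5/8]$. Let $f$ be $x$ stopped when it first leaves that interval. This gives the stated range and property 1.

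**Separation.** Fix $w$ and condition on the draws at its ancestors. Consider the indices $w'$ that first differ from $w$ at date $s$, and write $d_t=\{x_t(w')-x_t(w)\}/\lambda_t$.

Siblings are at least $K$ apart on this scale. The sum of $e^{-|d_s|}$ over the siblings at date $s$ is thus at most $2/(e^K-1)\le2/K$.

Every later vertex on $w'$ uses a fresh draw. The expected counting measure of its increments, divided by $\lambda_t$, has density at most $1/K$. Given the earlier draws, the expected sum of $e^{-|d_t|}$ over its children is therefore at most $K^{-1}\int e^{-|y|}dy=2/K$. Iterating,
$$
\mathbb E\sum_{w'}\exp\Big(-\sum_{t\ge s}|d_t|\Big)\le(2/K)^{j_s}.
$$

If $\|x(w')-x(w)\|_*\le2$, then $\sum_{t\ge s}|d_t|\le2j_s$, because $j_t\le j_s$ for $t\ge s$. By Markov's inequality, the probability that this happens for some $w'\ne w$ is at most $\sum_{j\ge1}(2e^2/K)^j<0.04$.

Fix a realization in which at most 4% of the indices have such a neighbor. Let $\mathcal W$ consist of the indices that have no such neighbor and whose paths stay in $[3/8,5/8]$. On $\mathcal W$ we have $f=x$, so property 2 holds. ∎

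### C.2 Supporting lemmas

For $\gamma\in[0,1/4]$ and signs $\xi_w\in\{-1,1\}$, define the law $P_\xi$ as follows. Put $f_t=f_{\min(t,h)}(W)$. Given $W$, let $Y$ be Bernoulli with mean $f_h+\gamma\xi_W$.

**Lemma 9 (Hidden biases).** *Let $\beta^2=11n\gamma^2/q^h$, and assume $\beta\le1/10$ and $\gamma\beta\le\sigma/80$. If a post-processor has $\mathbb E\,\mathrm{Exc}(p)\le(\sigma/40)^2$ under every $P_\xi$, then $\mathbb E\,\mathrm{Mart}(p)\ge\gamma/4$ under some $P_\xi$.*

*Proof.* Draw the signs independently and uniformly, and let $\mathbb E$ average over them too. Add the indices of the training paths to $\mathcal D$. Given $(\mathcal D,W,U)$, the output $p$ is fixed, and the signs are independent with means $\hat\xi_w=\mathbb E[\xi_w\mid\mathcal D]$.

**The signs are not learned.** Suppose $l$ training paths have index $w$. Let $Q_\pm$ be the laws of their outcomes under $\xi_w=\pm1$. The conditional mean of $\hat\xi_w^2$ is
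$$
\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}
\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2
\le\frac{2l\gamma^2}{f_h(w)\{1-f_h(w)\}}\le11\,l\gamma^2 .
$$
The middle step uses subadditivity of squared Hellinger distance and $(\sqrt{y+\gamma}-\sqrt{y-\gamma})^2\le2\gamma^2/y$. Since $\mathbb El=n/q^h$, we get $\mathbb E\hat\xi_W^2\le\beta^2$.

**Accurate forecasts reveal the index.** Fix $t\le h$. The output $p_t$ does not depend on $W_{t+1:h}$, so the martingale property gives $\mathbb E[(p_t-f_t)(f_h-f_t)]=0$. Hence
$$
\mathbb E\{L(p_t)-L(f_t)\}=\mathbb E(p_t-f_t)^2-2\gamma\,\mathbb E[(p_t-f_t)\hat\xi_W].
$$
With $e_t^2=\mathbb E(p_t-f_t)^2$, Cauchy–Schwarz gives $e_t^2\le(\sigma/40)^2+2\gamma\beta e_t$. Therefore $e_t\le\sigma/40+2\gamma\beta\le\sigma/20$, and $\mathbb E\|p_{1:h}-f_{1:h}\|_*\le1/5$. By Markov's inequality, the event
$$
\mathcal E=\{W\in\mathcal W,\ p_{1:h}\in B_W\}
$$
has probability at least $0.7$.

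**A profitable bet.** Define
$$
\psi(y)=\sum_{w\in\mathcal W}(\xi_w-\hat\xi_w)\mathbf 1\{y\in B_w\}.
$$
Given $(\xi,\mathcal D)$, this is a fixed function bounded by $2$. Thus $\mathbb E[(Y-p_h)\psi(p_{1:h})]\le2\,\mathbb E\,\mathrm{Mart}(p)$.

To evaluate the left side, replace $Y$ by $f_h+\gamma\xi_W$ and condition on $(\mathcal D,W,U)$. The variables $\xi_w-\hat\xi_w$ are centered and independent, so only the covariance of $\xi_W$ with itself remains:
$$
\mathbb E[(Y-p_h)\psi(p_{1:h})]=\gamma\,\mathbb E[(1-\hat\xi_W^2)\mathbf 1_{\mathcal E}]\ge\gamma(0.7-\beta^2)\ge\gamma/2 .
$$
The claimed bound holds on average over $\xi$, and hence for some $\xi$. ∎

**Lemma 10 (Choice of parameters).** *Let $0<\alpha\le\alpha_0:=10^{-13}/16$. There are $h\le H$ and an even $q$ with $\sigma\ge100\sqrt\alpha$ and $q^h\ge\mathcal N_H(\alpha_0/\alpha)$.*

*Proof.* Put $T=10^{-13}/\alpha\ge16$ and $h=\min\{H,\lfloor T/16\rfloor\}$. Let $q$ be the largest even integer at most $\sqrt{T/h}$. Then $q^2h\le T$, which gives the bound on $\sigma$. Also $q\ge\max\{4,\frac12\sqrt{T/h}\}$.

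If $h=H$, then $q^2\ge T/(4H)\ge1+T/(16H)$. Otherwise $h\ge T/32$, and $q^h\ge e^{T/32}$. In both cases $q^h\ge\mathcal N_H(T/16)$. ∎

### C.3 Proof of Theorem 3

(a) Take $h,q$ from Lemma 10, and set $\gamma=5\varepsilon$. Suppose $n\le q^h/(27500\,\varepsilon^2)$. Then $\beta\le1/10$, $\gamma\beta\le\sqrt\alpha/2\le\sigma/80$ and $\alpha\le(\sigma/40)^2$. Lemma 9 gives a law with $\mathbb E\,\mathrm{Mart}(p)\ge5\varepsilon/4$. This contradicts $\mathbb E\,\mathrm{Mart}^2(p)\le\varepsilon^2$.

(b) Take $h=\lceil\log n\rceil\in[3,H]$ and $\gamma=1/4$. Then $\beta^2\le(e/q)^h$, so
$$
\beta^2/\sigma^2\le24000^2e^2\,h\,(e/q)^{h-2}.
$$
For a large enough absolute even $q$, this is at most $1/400$ for all $h\ge3$. Lemma 9 applies, with $(\sigma/40)^2\ge c/\log n$ and $\gamma/4=1/16$. ∎

## D Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

Put $y=n^{2/(h+2)}$, so that the claimed rate is $1/(hy)$.

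**Upper bound.** If $y<8$, then $1/(hy)\gtrsim1/\log n$, and (3) suffices.

If $y\ge8$, then $h<\log n$, so $h=H$. Take $R=\lfloor Hy/2400\rfloor$. If $R=0$, the rate exceeds $1/2400$ and the bound is trivial. Otherwise $1+300R/H\le y/4$ and $n=y^{H/2+1}$. Integrating the tail bound of Theorem 1 gives a risk of order at most
$$
\frac1R+\frac{2^{-H}\log(eH)}{y}\lesssim\frac1{Hy}.
$$

**Lower bound.** Let $q$ be the smallest even integer at least $\sqrt y$. Then $q^{h+2}\ge n$ and $\sigma^2\asymp1/(hy)$. With $\gamma=\sigma/8$, we have $\beta\le1/10$ and $\gamma\beta\le\sigma/80$. By Lemma 9, some law has $\mathbb E\,\mathrm{Exc}(p)>(\sigma/40)^2$ or $\mathbb E\,\mathrm{Mart}^2(p)\ge(\sigma/32)^2$.

**Decision problems.** When $H\ge\log n$, we have $1\le y\le e^2$, so the lower bound follows from (1). For the upper bound, apply Theorem 2 with $\alpha=8C/\log n$, where $C$ is the constant in $\Gamma'$. This gives $\Gamma'\lesssim n^{-1/8}$. If this $\alpha$ exceeds $1/2$, the bound is trivial. ∎

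### D.2 Proof of Theorem 5

**Upper bound.** Run Algorithm 1 on half of the data with $R=\lceil2^{14}/\varepsilon^2\rceil$. At the stated sample size, Theorem 1 gives, with probability at least $0.9$,
$$
\mathrm{Exc}(p)\le\varepsilon^2/16,\qquad\max_t\|p_t-M_t\|\le\varepsilon/4 .
$$
If $f$ is martingale calibrated, then $\|p_t-f_t\|^2=L(p_t)-L(f_t)\le\varepsilon^2/16$ for all $t$, because $p_t$ is a function of $f_{1:t}$. If $\mathrm{Dist}(P)\ge\varepsilon$, then $\|p_t-f_t\|^2\ge9\varepsilon^2/16$ for some $t$, because $M$ is martingale calibrated.

Accept if the average of $(p_t-f_t)^2$ over the other half is at most $\varepsilon^2/4$ for every $t$. By the multiplicative Chernoff bound and a union bound, $C\varepsilon^{-2}\log(eH)$ paths make this step correct with probability at least $0.9$.

**Lower bound.** Take $h,q$ from Lemma 10 with $\alpha=\varepsilon^2$, and set $\gamma=1/4$.

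We first show that every $P_\xi$ must be rejected. Let $M$ be martingale calibrated, and put $d=\max_t\|M_t-f_t\|$. Enlarge the space, if necessary, so that it carries $W$. Let $\psi(y)=\sum_{w\in\mathcal W}\xi_w\mathbf 1\{y\in B_w\}$. By Markov's inequality, $\psi(M_{1:h})=\xi_W$ except with probability at most $0.1+4d/\sigma$. Since $E[(Y-f_h)\xi_W]=1/4$ and $|Y-f_h|\le3/4$,
$$
0=E[(Y-M_h)\psi(M_{1:h})]\ge\frac14-\frac32\Big(0.1+\frac{4d}{\sigma}\Big)-d .
$$
Hence $d\ge\sigma/70\ge\varepsilon$, and so $\mathrm{Dist}(P_\xi)\ge\varepsilon$.

The law with $\gamma=0$ is martingale calibrated. Conditional on the $n$ sampled indices being distinct, it produces the same sample distribution as the uniform mixture over $\xi$. The two sample distributions are therefore within $n^2/(2q^h)$ in total variation. An $\varepsilon$-test needs this distance to be at least $1/3$, so $n\ge\sqrt{2q^h/3}$. Lemma 10 gives the stated bound.

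The final assertion follows from $\mathcal N_H(C/\varepsilon^2)\le e^{C/(2\varepsilon^2)}$ and, for $H\ge\varepsilon^{-2}$, from $\mathcal N_H(c/\varepsilon^2)\ge(1+c)^{1/(2\varepsilon^2)}$. ∎
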